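# Limits of Separate Averaging in Federated LoRA with Near-Orthogonal Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparsified orthogonal fine-tuning asks each client for nearly orthogonal low-rank adaptation (LoRA) factors and then averages the two factors separately. The resulting aggregation error has been attributed to data heterogeneity. We show that orthogonality can cause it at arbitrarily small heterogeneity. We consider quadratic local objectives and rank-$r$ factors whose components have bounded norm. Suppose that a common local rule attains a regularized loss of at most $\varepsilon^2$ per component for every target within distance $R$ of a flat-spectrum reference, where $\varepsilon\le R\le1/2$. Without a shared random seed, the best worst-case gain of one aggregation, measured by a median eigenvalue in the many-client limit, is $\Theta(1/r+\varepsilon/R)$ at every positive heterogeneity level $\delta$. Exact aggregation has gain of order one. The converse is topological, and a randomized factorization matches it. With a shared seed, we construct a rule whose normalized aggregation error vanishes as $\delta/\varepsilon\to0$, uniformly in $r$. When instead $\varepsilon\ll\delta$ and the rank and the number of scheduled clients are large, there is a fixed set of clients on which no coordination removes the error in any round.

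**Index Terms**—Federated learning, low-rank adaptation, orthogonal regularization, aggregation error, Borsuk–Ulam theorem.

## I. Introduction

Low-rank adaptation (LoRA) [2] writes a weight update as a product $BA$ of two thin matrices. In federated fine-tuning, the server commonly averages the clients' matrices $B$ and $A$ separately [3]. This keeps the rank and the payload fixed, but the product of the averages differs from the average of the products.

Kim and Choi [1] combine separate averaging with an orthogonality requirement. Their method, sparsified orthogonal fine-tuning (**SOFT**), penalizes the off-diagonal entries of $B^{\mathsf T}B$ and $AA^{\mathsf T}$. Products of column and row norms can then replace singular values when a client decides what to transmit. Their convergence bound treats the aggregation error through a constant $\phi$, which they interpret as the degree of data heterogeneity. One would therefore hope to improve the bound by showing that $\phi$ vanishes as the clients become alike.

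Existing studies do not decide whether this is possible. The aggregation error can be removed by freezing one factor [4] or by stacking the factors [5]. The closest work [6] traces the error to the freedom of rotating the factors, and obtains an improved upper bound by aligning them with the broadcast model. The authors in [7] remove this freedom through a different server representation. Such remedies either change the server or use the very freedom that SOFT spends on orthogonality. Known negative results have other causes, namely the limited rank of heterogeneous updates [8] and unequal client ranks [9].

It is also classical that exact eigenvectors cannot be chosen continuously; see [10], and see [11] for related obstructions in learning. This fact alone does not answer the question. SOFT needs only approximate orthogonality, a local rule may be discontinuous or randomized, and a discontinuity could affect just one of the $r$ components. What is needed is a bound on how much of the update survives at a given tolerance.

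We obtain such a bound by comparing two properties of the factors in the singular basis of the target. Near-orthogonality concentrates each client's factors on few coordinates. A Borsuk–Ulam theorem produces an almost homogeneous population whose *averaged* factors are spread over many coordinates. Both can hold only if the average is small.

**Contributions.** All results concern quadratic objectives, bounded rank components, plain averaging, and local training that reaches a prescribed accuracy $\varepsilon$.

- For rules without a shared seed that are accurate on a ball of radius $R\ge\varepsilon$ around a flat-spectrum reference, we show that the optimal worst-case gain is $\Theta(1/r+\varepsilon/R)$ at every heterogeneity level $\delta>0$ (Theorems 1 and 4). For large $r$ and $\varepsilon\ll R$, the constant $\phi$ therefore does not vanish with $\delta$.
- For such rules accurate on all orientations of a power-law spectrum, the worst-case aggregate is asymptotically no better than the zero update as the rank grows and the total local loss vanishes (Theorem 2 and Corollary 1).
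- For $\varepsilon\ll\delta$, large rank, and enough scheduled clients, we give a fixed set of clients on which the squared gradient norm is of order $r$ in every round, under any coordination (Theorem 3).
- For $\varepsilon\gg\delta$, we show that a shared seed makes the error small on the ball, with a bound per component that does not depend on $r$ (Theorem 5).

These are worst-case statements, and their constants are not optimized. We make no claim about the size of the effect on a particular dataset.

## II. System Model

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $r$, $K$ | LoRA rank and number of scheduled clients |
| $W$ | Bound on the norm of each column of $B$ and row of $A$ |
| $\varepsilon$ | Accuracy of local training |
| $R$ | Radius of the class of targets |
| $\delta$ | Heterogeneity of the targets |
| $\theta$, $\bar\theta$ | Aggregate and its many-client limit |

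We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The symmetric and off-diagonal parts of a matrix are $\operatorname{sym}(\cdot)$ and $\operatorname{off}(\cdot)$.

### A. Local Training

Let $r\ge2$, and fix $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{\ell\times r}$ with orthonormal columns. Client $k$ has the objective $F_k(\theta)=\frac12\|\theta-M_k\|_F^2$, where the *target* has the form $M_k=UG_kV^{\mathsf T}$. The LoRA scale is one, and nothing is sparsified. The client returns $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times\ell}$, whose loss on a target $M$ is

$$L(B,A;M)=\|BA-M\|_F^2+\|\operatorname{off}(B^{\mathsf T}B)\|_F^2+\|\operatorname{off}(AA^{\mathsf T})\|_F^2 .$$

This is twice the SOFT loss with regularization weight $1/2$.

A *rule* is a measurable map from a target and private random coins to a pair $(B,A)$. All clients use the same rule. It may depend on anything fixed in advance, including the broadcast model. A *seeded rule* may also use a common random variable that is independent of the targets.

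**Assumption 1.** Every column of $B$ and every row of $A$ has Euclidean norm at most $W$, where $W\ge3/2$.

**Assumption 2.** For every target in the class under consideration, $\mathbb E\,L(B,A;M)\le\varepsilon^2r$, where $\varepsilon>0$.

**Remark 1.** Assumption 1 is the component bound of [1, Assumption 6]. Assumption 2 says that local training achieves its purpose. For example, under Assumption 1, an exact fit whose two normalized orthogonality residuals, as defined in [1], are at most $\epsilon\le1/2$ satisfies it with $\varepsilon=2W^2\epsilon$.

### B. Separate Averaging

A *population* is a probability distribution on targets. Its heterogeneity is at most $\delta$ if any two of its targets satisfy $\|M-M'\|_F\le\delta\sqrt r$. Given $K$ clients, the aggregate and the aggregation error are

$$\theta=\Big(\frac1K\sum_kB_k\Big)\Big(\frac1K\sum_kA_k\Big),\qquad \mathrm{Cov}=\frac1K\sum_kB_kA_k-\theta .$$

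For an unseeded rule and independent draws from a population, let $\bar B=\mathbb EB$, $\bar A=\mathbb EA$, $\bar M=\mathbb EM$ and $\bar\theta=\bar B\bar A$. Then $\theta\to\bar\theta$ as $K\to\infty$, and

$$\mathbb E\,\mathrm{Cov}=(1-1/K)\big(\mathbb E[BA]-\bar\theta\big).\tag{1}$$

Our main class of targets is the ball

$$\mathcal M_R=\{UGV^{\mathsf T}:\|G-I\|_2\le R\},\qquad 0<R\le1/2 .$$

The *gain* $g(\theta)$ is the $\lceil r/2\rceil$-th largest eigenvalue of $\operatorname{sym}(U^{\mathsf T}\theta V)$. Every average of targets in $\mathcal M_R$ has gain between $1-R$ and $1+R$.

**Remark 2.** Without orthogonality this class is trivial, since $B=U$ and $A=GV^{\mathsf T}$ give $\mathrm{Cov}=0$. That rule satisfies Assumption 2 with $\varepsilon=2R$. Rescaling it to $(WU,\,GV^{\mathsf T}/W)$ gives $\varepsilon=2R/W^2$, so any converse must depend on $W$.

## III. Lower Bounds on the Aggregation Error

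### A. Spreading and Concentration

We first show that a continuous choice of averaged factors is spread out in some basis. Let $\mathrm O(r)$ be the orthogonal group, and write $H=[h_1,\dots,h_r]$ for its elements.

**Lemma 1.** Let $Y:\mathrm O(r)\to\mathbb R^{r\times r}$ be continuous and unchanged by sign changes of the columns of $H$. Then there is an $H$ for which the vectors $z_t=Y(H)^{\mathsf T}h_t$ satisfy

$$\|z_t\|_\infty\le\frac{\|z_t\|_2}{\sqrt{r-t+1}},\qquad t=1,\dots,r .$$

*Proof:* See Appendix A.

Next, a small loss forces each rank component to concentrate near one singular value of the target.

**Lemma 2.** Let $M=\sum_{t=1}^r\sigma_tu_tv_t^{\mathsf T}$ be a singular value decomposition (SVD) with $W^2\ge\sigma_1\ge\dots\ge\sigma_r>0$. Let $(B,A)$ satisfy Assumption 1, and put $\omega^2=L(B,A;M)$. Let $X$ be the $r\times r$ matrix with rows $x_t=\frac12(B^{\mathsf T}u_t+Av_t)$. Then there are a matrix $\hat X$ and a permutation $\kappa$ such that

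$$\|\hat X\|_2\le W,\qquad\|X-\hat X\|_F\le\frac{\omega}{2W},\qquad\sum_{t,i}\big(\sigma_t^2-\sigma_{\kappa(i)}^2\big)^2\hat X_{ti}^2\le(12W^3\omega)^2 .$$

*Proof:* See Appendix B.

### B. Arbitrarily Small Heterogeneity

**Theorem 1.** Let $0<\varepsilon\le R\le1/2$ and

$$\nu=\frac{3W}{\sqrt r}+21W^2\sqrt{\frac\varepsilon R}.$$

Consider any unseeded rule satisfying Assumptions 1 and 2 on $\mathcal M_R$. For every $\delta>0$, there is a population in $\mathcal M_R$ of heterogeneity at most $\delta$ such that $g(\bar\theta)\le4\nu^2$ and, for every $K$,

$$\mathbb E\|\mathrm{Cov}\|_F^2\ge(1-1/K)^2(1-5\nu)\,r .$$

*Proof:* See Appendix C.

**Remark 3.** Assumption 3 of [1] bounds $\mathbb E\|\mathrm{Cov}\|_F^2$ by $\phi$ times the expected squared norm of the factors, which is at most $2rW^2$. Theorem 1 therefore forces

$$\phi\ge\frac{(1-1/K)^2(1-5\nu)}{2W^2}$$

at every positive heterogeneity level. In the hard population, all singular values are distinct, and the clients' singular vectors can be made to agree as closely as desired. A rule tailored to that population would succeed. The obstruction is that no single rule serves all populations. The statement concerns one round, and the hard population depends on the rule.

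The effect is not confined to nearly flat spectra. For $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, define $M_H=UH\Sigma H^{\mathsf T}V^{\mathsf T}$.

**Theorem 2.** Let $W^2\ge\sigma_1>\dots>\sigma_r>0$ and $\gamma_t=\min_{s\ne t}|\sigma_t^2-\sigma_s^2|$. Consider any unseeded rule satisfying Assumptions 1 and 2 on $\{M_H:H\in\mathrm O(r)\}$. For every $\delta>0$, this class contains a target $M=\sum_t\sigma_tu_tv_t^{\mathsf T}$ and a population within Frobenius distance $\delta\sqrt r/2$ of $M$ such that

$$u_t^{\mathsf T}\bar\theta v_t\le\left(\frac{W}{\sqrt{r-t+1}}+\frac{25W^3\varepsilon\sqrt r}{\gamma_t}\right)^2,\qquad t=1,\dots,r .$$

*Proof:* See Appendix C.

Thus, as $\varepsilon\to0$, the aggregate retains at most $W^2/r$ along the leading singular direction. The following corollary uses the power law that motivates [1, Assumption 2].

**Corollary 1.** Fix $W$ and $\beta>1/2$, and let $\sigma_t=t^{-\beta}$. If $r\to\infty$ and $\varepsilon^2r\to0$, the populations of Theorem 2 satisfy $\liminf\|\bar\theta-M\|_F/\|M\|_F\ge1$.

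*Proof:* For each fixed $t$, the bound in Theorem 2 tends to zero. Hence $\liminf\|\bar\theta-M\|_F^2\ge\sum_{t\le m}t^{-2\beta}$ for every $m$. Also, $\|M\|_F^2\le\sum_{t\ge1}t^{-2\beta}<\infty$. ∎

### C. An Error That Persists over Rounds

Seeds and earlier rounds let clients coordinate, and Theorem 1 does not cover such coordination. It cannot help once the tolerance is well below the heterogeneity.

**Theorem 3.** Let $N\ge2$, $1\le K\le N$, $0<\delta\le1$ and $\varepsilon>0$. Define

$$\mu=22W\sqrt{\frac\varepsilon\delta}+7\sqrt{\frac{\ln(Nr)}r},\qquad\tau=\left(W\sqrt{\frac1K+2\mu}+\frac{\varepsilon}{2W}\right)^2 .$$

There are targets $M_1,\dots,M_N\in\mathcal M_{\delta/2}$ with the following property. Choose $K$ distinct clients and their factors in any jointly random way, subject to Assumption 1 and $\mathbb E\big[\frac1K\sum_kL(B_k,A_k;M_k)\big]\le\varepsilon^2r$. Then $F=\frac1N\sum_{k=1}^NF_k$ satisfies

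$$\mathbb E\|\nabla F(\theta)\|_F^2\ge r\,(1-\tau)_+^2 .$$

*Proof:* See Appendix D.

**Remark 4.** As $\varepsilon/\delta$ and $\ln(Nr)/r$ tend to zero, $\tau$ tends to $W^2/K$. If $K\ge2W^2$ and local training is accurate in every round, the time-averaged squared gradient norm studied in [1, Theorem 1] is then of order at least $r$ for every horizon. By Remark 2, the same clients reach the optimum in one round of full participation if orthogonality is dropped.

## IV. Achievability

Both constructions group nearby eigenvalues of $GG^{\mathsf T}$ and use the freedom that remains inside each group.

**Lemma 3.** Let $M=UGV^{\mathsf T}\in\mathcal M_{1/2}$. Cover the spectrum of $GG^{\mathsf T}$ by disjoint intervals of length at most $2\varepsilon$, with spectral projections $P_j$. Let $Q$ be orthogonal, with each column in the range of some $P_j$. Then $B=UQ$ and $A=Q^{\mathsf T}GV^{\mathsf T}$ satisfy $BA=M$, Assumption 1, and $L\le\varepsilon^2r$.

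*Proof:* We have $B^{\mathsf T}B=I$ and $\|A\|_2\le3/2$. If $m_j$ are the midpoints of the intervals, then $Q^{\mathsf T}(\sum_jm_jP_j)Q$ is diagonal. It is within $\varepsilon$ of $AA^{\mathsf T}$ in spectral norm. ∎

### A. Private Randomization

**Theorem 4.** Let $\varepsilon>0$, $n=\min\{r,\lceil2R/\varepsilon\rceil\}$ and $0<\alpha\le1$. There is an unseeded rule satisfying Assumptions 1 and 2 on $\mathcal M_R$ such that every population in $\mathcal M_R$ has

$$\Big\|\frac{n}{\alpha^2}\,\bar\theta-\bar M\Big\|_*\le2\alpha r .$$

For $\alpha=1/16$, it has $g(\bar\theta)\ge1/(1024n)$.

*Proof:* See Appendix E.

Let $g^\star$ be the supremum, over unseeded rules satisfying Assumptions 1 and 2 on $\mathcal M_R$, of the infimum of $g(\bar\theta)$ over populations in $\mathcal M_R$ of heterogeneity at most $\delta$.

**Corollary 2.** For all $r\ge2$, $0<\varepsilon\le R\le1/2$ and $\delta>0$,

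$$2^{-12}\Big(\frac1r+\frac\varepsilon R\Big)\le g^\star\le2^{11}W^4\Big(\frac1r+\frac\varepsilon R\Big).$$

*Proof:* For the lower bound, use Theorem 4 and $1/n\ge\max\{1/r,\varepsilon/(3R)\}\ge\frac14(1/r+\varepsilon/R)$. For the upper bound, use Theorem 1 and $4\nu^2\le4(9W^2+441W^4)(1/r+\varepsilon/R)$. ∎

**Remark 5.** The rule of Theorem 4 shrinks the update by a known factor. A server that rescales its output can approximately undo this in the many-client limit. Our converses concern the plain average used in [1].

### B. A Shared Seed

**Theorem 5.** For every $\varepsilon>0$, there is a seeded rule satisfying Assumptions 1 and 2 on $\mathcal M_{1/2}$ with the following property. Any $K$ targets in $\mathcal M_{1/2}$ that are chosen independently of the seed and have pairwise Frobenius distances at most $\delta\sqrt r$ satisfy

$$\mathbb E\|\mathrm{Cov}\|_F^2\le C\,(\delta/\varepsilon)^{1/3}\,r,$$

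where $C$ is an absolute constant.

*Proof:* See Appendix F.

**Remark 6.** Without a seed, the tolerance must be comparable to the radius $R$ of all targets a client might meet. With a seed, it need only be large compared with the distance $\delta$ between the actual clients. Theorem 3 shows that this scale cannot be lowered when $r$ and $K$ are large. The rule uses decompositions of $r\times r$ matrices and no extra uplink. We do not claim that the exponent $1/3$ is optimal.

## V. Conclusion

This paper examined how far the aggregation term in the analysis of SOFT can be reduced, for quadratic objectives, bounded components, and accurate local training. On a ball of targets and without a shared seed, the optimal worst-case gain is of order $1/r+\varepsilon/R$, however similar the clients are. A shared seed makes the error small when the tolerance is well above the heterogeneity. In the opposite regime, with large rank and enough clients, the error can persist in every round.

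## Appendix A: Proof of Lemma 1

We use the following theorem of Chan, Chen, Frick and Hull [12, Theorem 1.1], which is implicit in [13]. Let $f=(f_1,\dots,f_k)$ be a continuous map from the orthonormal $k$-frames in $\mathbb R^n$ to $\mathbb R^{n-1}\oplus\dots\oplus\mathbb R^{n-k}$. Suppose that negating the $j$-th vector negates $f_j$ and preserves the other components. Then $f$ has a zero.

The test map uses soft thresholding, a device familiar from nonlinear widths [14]. For $0\le m<r$ and $z\in\mathbb R^r$, let $a_m(z)$ be the $(m+1)$-th largest of the numbers $|z_i|$. Define

$$s_m(z)_i=\operatorname{sign}(z_i)\,\big(|z_i|-a_m(z)\big)_+ .$$

The map $s_m$ is continuous and odd, and $s_m(z)$ has at most $m$ nonzero entries.

Let $\Psi_m$ be an $m\times r$ Vandermonde matrix with distinct nodes. Any $m$ of its columns are independent, so $\Psi_ms_m(z)=0$ implies $s_m(z)=0$. In that case the $m+1$ largest magnitudes in $z$ are equal, and $\|z\|_2^2\ge(m+1)\|z\|_\infty^2$.

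Apply the cited theorem with $n=k=r$ to $f_t(H)=\Psi_{r-t}\,s_{r-t}(Y(H)^{\mathsf T}h_t)$. The sign invariance of $Y$ gives the required symmetry, and any zero has the stated property. ∎

## Appendix B: Proof of Lemma 2

Let $D_B$ and $D_A$ be the diagonal parts of $B^{\mathsf T}B$ and $AA^{\mathsf T}$. Both lie between $0$ and $W^2I$.

We first pass to factors of bounded spectral norm. Lower every singular value of $B$ and $A$ that exceeds $W$ to $W$. This gives $\hat B=T_BB$ and $\hat A=AT_A$, where $T_B$ and $T_A$ are symmetric contractions. The matrix $\hat B^{\mathsf T}\hat B$ is the Frobenius projection of $B^{\mathsf T}B$ onto the convex set of symmetric matrices $\preceq W^2I$. That set contains $D_B$, so

$$\|\hat B^{\mathsf T}\hat B-D_B\|_F\le\omega,\qquad\|B^{\mathsf T}B-\hat B^{\mathsf T}\hat B\|_F\le\omega .$$

For $s\ge W$, we have $s-W\le(s^2-W^2)/(2W)$ and $1-W/s\le(s^2-W^2)/(2W^2)$. Hence

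$$\|B-\hat B\|_F\le\frac{\omega}{2W},\qquad\|I-T_B\|_F\le\frac{\omega}{2W^2}.$$

The corresponding bounds hold for $A$. For $\hat M=\hat B\hat A$, the identity

$$\hat M-M=T_B(BA-M)T_A+(T_B-I)MT_A+M(T_A-I)$$

gives $\|\hat M-M\|_F\le2\omega$. Since $M$ and $\hat M$ have spectral norm at most $W^2$, it follows that $\|MM^{\mathsf T}-\hat M\hat M^{\mathsf T}\|_F\le4W^2\omega$. Replacing $\hat A\hat A^{\mathsf T}$ by $D_A$ yields

$$\|MM^{\mathsf T}-\hat BD_A\hat B^{\mathsf T}\|_F\le5W^2\omega .\tag{2}$$

Multiply by $\hat B$ on the right and replace $\hat B^{\mathsf T}\hat B$ by $D_B$ to obtain

$$\|MM^{\mathsf T}\hat B-\hat BD_AD_B\|_F\le6W^3\omega .$$

By symmetry, $\|M^{\mathsf T}M\hat A^{\mathsf T}-\hat A^{\mathsf T}D_AD_B\|_F\le6W^3\omega$.

The $r$ largest eigenvalues of $\hat BD_A\hat B^{\mathsf T}$ are the eigenvalues of $D_A^{1/2}\hat B^{\mathsf T}\hat BD_A^{1/2}$. The latter matrix is within $W^2\omega$ of $D_AD_B$ in Frobenius norm. Apply the Hoffman–Wielandt inequality to this pair and to the pair in (2). It gives a permutation $\kappa$ for which $\Lambda=\operatorname{diag}(\sigma_{\kappa(i)}^2)$ satisfies $\|\Lambda-D_AD_B\|_F\le6W^2\omega$. Therefore

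$$\|MM^{\mathsf T}\hat B-\hat B\Lambda\|_F\le12W^3\omega,\qquad\|M^{\mathsf T}M\hat A^{\mathsf T}-\hat A^{\mathsf T}\Lambda\|_F\le12W^3\omega .$$

Let $\hat X$ have rows $\hat x_t=\frac12(\hat B^{\mathsf T}u_t+\hat Av_t)$. The first two claims follow from the bounds on $\hat B$ and $\hat A$. For the third, multiply the last two matrices on the left by the rows $u_t^{\mathsf T}$ and $v_t^{\mathsf T}$, respectively, and average. ∎

## Appendix C: Proofs of Theorems 1 and 2

*The population.* For Theorem 2, use the given spectrum. For Theorem 1, take

$$\sigma_t=1+R\,(r+1-2t)/r,\tag{3}$$

so that every $M_H$ belongs to $\mathcal M_R$.

Let $c(H)$ be the mean of $\frac12(U^{\mathsf T}B+V^{\mathsf T}A^{\mathsf T})$ when the target is $M_H$. This function is bounded and measurable. It is unchanged by sign changes of the columns of $H$, because $M_H$ is.

Let $\Xi\in\mathrm O(r)$ have a continuous density $p$ with respect to Haar measure. Choose its support so close to $I$ that $\|M_{\Xi H}-M_H\|_F\le\min\{\delta/2,\varepsilon\}\sqrt r$ for all $H$. Then

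$$Y(H)=\mathbb E\,c(\Xi H)=\int p(H'H^{\mathsf T})\,c(H')\,dH'$$

is continuous and sign invariant. Fix the $H$ given by Lemma 1. Put $M=M_H$, $u_t=Uh_t$ and $v_t=Vh_t$, and let the population be the law of $M_{\Xi H}$.

For a random client, define $\omega$ and $x_t$ as in Lemma 2, relative to the center $M$. Assumption 2 and the triangle inequality give $\mathbb E\omega\le2\varepsilon\sqrt r$. Moreover, $z_t=\mathbb Ex_t=\frac12(\bar B^{\mathsf T}u_t+\bar Av_t)$. The inequality $\langle a,b\rangle\le\|(a+b)/2\|_2^2$ gives

$$u_t^{\mathsf T}\bar\theta v_t\le\|z_t\|_2^2 .\tag{4}$$

Let $y_t=z_t/\|z_t\|_2$, with $y_t=0$ if $z_t=0$. Then

$$\|z_t\|_2=\mathbb E\langle y_t,x_t\rangle,\qquad\|y_t\|_2\le1,\qquad\|y_t\|_\infty\le(r-t+1)^{-1/2}.\tag{5}$$

*Proof of Theorem 2.* The entry of $\hat x_t$ with $\kappa(i)=t$ has magnitude at most $W$. By Lemma 2, the remaining entries have Euclidean norm at most $12W^3\omega/\gamma_t$. Thus

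$$\langle y_t,x_t\rangle\le\frac W{\sqrt{r-t+1}}+\frac{12W^3\omega}{\gamma_t}+\frac\omega{2W}.$$

Use $\gamma_t\le W^4$, take expectations, and apply (4) and (5). ∎

*Proof of Theorem 1.* The spectrum (3) satisfies $|\sigma_t^2-\sigma_s^2|\ge2R|t-s|/r$. Set $b_t^2=\sum_i(t-\kappa(i))^2\hat X_{ti}^2$. Lemma 2 gives

$$\sum_tb_t^2\le(6W^3\omega r/R)^2 .\tag{6}$$

For $w>0$, comparison with an integral shows that

$$\sum_{j\in\mathbb Z}(1+j^2/w^2)^{-1}\le1+\pi w .\tag{7}$$

By Cauchy–Schwarz, as in Carlson's inequality, $\|\hat x_t\|_1^2\le(1+\pi w)(W^2+b_t^2/w^2)$. Choosing $w=b_t/W$ gives

$$\|\hat x_t\|_1\le\sqrt2\,W+\sqrt{2\pi Wb_t}.$$

This also holds when $b_t=0$, since the row then has at most one nonzero entry. Hölder's inequality gives

$$\sum_t\frac{\sqrt{b_t}}{\sqrt{r-t+1}}\le\Big(\sum_tb_t^2\Big)^{1/4}\big(3r^{1/3}\big)^{3/4}.$$

Combining these bounds with (5), (6) and $\sqrt{12\pi}\,3^{3/4}<14$, we obtain

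$$\sum_t\langle y_t,x_t\rangle\le3W\sqrt r+14W^2r^{3/4}\sqrt{\omega/R}+\frac{\omega\sqrt r}{2W}.$$

Take expectations, using $\mathbb E\omega\le2\varepsilon\sqrt r$ and $\varepsilon/W\le W^2\sqrt{\varepsilon/R}$. The result is

$$\|Y(H)\|_*\le\sum_t\|z_t\|_2\le\nu r .$$

Since $Y(H)=\frac12(U^{\mathsf T}\bar B+V^{\mathsf T}\bar A^{\mathsf T})$, we have $\operatorname{sym}(U^{\mathsf T}\bar\theta V)\preceq Y(H)Y(H)^{\mathsf T}$. The $\lceil r/2\rceil$-th singular value of $Y(H)$ is at most $2\nu$, so $g(\bar\theta)\le4\nu^2$.

Finally, $(\sigma-s^2)_+^2\ge\sigma^2-2\sigma^{3/2}s$ for $\sigma,s\ge0$. Together with (4), $\sigma_t\le3/2$ and $\sum_t\sigma_t^2\ge r$, this gives

$$\|\bar\theta-M\|_F^2\ge\sum_t\big(\sigma_t-\|z_t\|_2^2\big)_+^2\ge(1-4\nu)r .$$

We also have $\|\mathbb E[BA]-M\|_F\le2\varepsilon\sqrt r$. Hence $\|\mathbb E[BA]-\bar\theta\|_F^2\ge(1-4\nu-4\varepsilon)r\ge(1-5\nu)r$. Equation (1) and Jensen's inequality complete the proof. ∎

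## Appendix D: Proof of Theorem 3

Use the spectrum (3) with $R=\delta/2$, and put $w=12W^2\varepsilon r/\delta$. For $a\in\{1,\dots,r\}$, let $\Phi_a$ be diagonal with $t$-th entry $(1+(t-a)^2/w^2)^{-1/2}$. Then $\|\Phi_a\|_2\le1$, and $\|\Phi_a\|_F^2\le1+\pi w$ by (7). We first find $H_1,\dots,H_N\in\mathrm O(r)$ such that

$$\|\Phi_aH_k^{\mathsf T}H_{k'}\Phi_b\|_2\le\mu\quad\text{for all }a,b\text{ and }k\ne k' .\tag{8}$$

We use the Gaussian comparison of Marcus and Pisier [15]. Let $\Gamma$ be a standard Gaussian $r\times r$ matrix. Its polar factor $H$ is Haar distributed, and $\mathbb E[\Gamma\mid H]=(\mathbb Es)\sqrt r\,H$, where $s$ is a uniformly chosen singular value of $\Gamma/\sqrt r$. Since $\mathbb Es^2=1$ and $\mathbb Es^4=2+1/r\le3$, Hölder's inequality gives $\mathbb Es\ge1/\sqrt3$.

The Chevet–Gordon inequality [16] states that

$$\mathbb E\|\Phi_a\Gamma\Phi_b\|_2\le\|\Phi_a\|_F\|\Phi_b\|_2+\|\Phi_a\|_2\|\Phi_b\|_F .$$

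The norm on the left is a 1-Lipschitz function of $\Gamma$. Gaussian concentration and conditional Jensen therefore give, for $\lambda>0$,

$$\mathbb E\exp\!\big(\lambda\sqrt{r/3}\,\|\Phi_aH\Phi_b\|_2\big)\le\exp\!\big(2\lambda\sqrt{1+\pi w}+\lambda^2/2\big).$$

Draw the $H_k$ independently from Haar measure. Sum this bound over the at most $N^2r^2$ cases in (8), with $\lambda=2\sqrt{\ln(Nr)}$. The expected maximum in (8) is then at most

$$2\sqrt{3/r}\,\big(\sqrt{1+\pi w}+\sqrt{\ln(Nr)}\big)\le\mu .$$

Fix a realization satisfying (8), and set $M_k=M_{H_k}$.

Apply Lemma 2 to each scheduled client relative to its own target. Let $a_{k,i}$ be the norm of $\Phi_{\kappa_k(i)}^{-1}$ times the $i$-th column of $\hat X_k$. By (6) and the choice of $w$,

$$\sum_ia_{k,i}^2\le W^2r+W^2\omega_k^2/\varepsilon^2 .$$

By (8), $\langle H_k\hat X_k,H_{k'}\hat X_{k'}\rangle\le\mu\sum_ia_{k,i}a_{k',i}$ for $k\ne k'$. With $\bar\omega^2=\frac1K\sum_k\omega_k^2$, it follows that

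$$\Big\|\frac1K\sum_kH_kX_k\Big\|_F\le W\sqrt{\frac rK+\mu\Big(r+\frac{\bar\omega^2}{\varepsilon^2}\Big)}+\frac{\bar\omega}{2W}.$$

As in (4), $\operatorname{tr}(U^{\mathsf T}\theta V)$ is at most the square of the left side. Minkowski's inequality and $\mathbb E\bar\omega^2\le\varepsilon^2r$ give $\mathbb E\operatorname{tr}(U^{\mathsf T}\theta V)\le\tau r$.

Every target has $\operatorname{tr}(U^{\mathsf T}M_kV)=r$. Pairing $\nabla F(\theta)=\theta-\frac1N\sum_kM_k$ with the unit-norm matrix $-UV^{\mathsf T}/\sqrt r$ yields $\mathbb E\|\nabla F(\theta)\|_F\ge\sqrt r(1-\tau)$. Jensen's inequality finishes the proof. ∎

## Appendix E: Proof of Theorem 4

The spectrum of $GG^{\mathsf T}$ lies in an interval of length $4R$. Split it into $\lceil2R/\varepsilon\rceil$ equal parts. Let $P_j$ be the nonzero spectral projections and $r_j$ their ranks. There are at most $n$ of them. Put $\eta=\alpha/\sqrt n$. We construct a random $Q$ as in Lemma 3 whose mean is close to $\eta I$.

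*Assigning columns.* Define $q_{ij}=\frac12\big((P_j)_{ii}+r_j/r\big)$. Then $\sum_jq_{ij}=1$ and $\sum_iq_{ij}=r_j$.

Dependent rounding [17] turns edge weights in $[0,1]$ on a bipartite graph into random zero-one values. It preserves the marginals and all integer weighted degrees, and edges at a common vertex are negatively correlated. It therefore gives a random partition $(I_j)$ of $\{1,\dots,r\}$ with

$$|I_j|=r_j,\qquad\Pr(i\in I_j)=q_{ij},\qquad\Pr(i,i'\in I_j)\le q_{ij}q_{i'j}\quad(i\ne i').$$

*Constructing each block.* Fix $j$, and let $y_i$ be $\eta/q_{ij}$ times the $i$-th column of $P_j$. Let $Y_j$ have column $y_i$ for $i\in I_j$ and zero columns elsewhere. Then $\mathbb EY_j=\eta P_j$. Since $q_{ij}^2\ge(P_j)_{ii}r_j/r$ and $q_{ij}\ge r_j/(2r)$,

$$\|y_i\|_2^2\le\frac{\eta^2r}{r_j},\qquad\sum_iq_{ij}y_iy_i^{\mathsf T}\preceq\frac{2\eta^2r}{r_j}I .$$

Lower the singular values of $Y_j$ that exceed one to one, obtaining $\hat Y_j=TY_j$. The inequality $(1-1/s)_+\le s/4$ gives $(I-T)^2\preceq Y_jY_j^{\mathsf T}/16$. By negative correlation,

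$$\mathbb E\big[\|(I-T)y_i\|_2^2\,\big|\,i\in I_j\big]\le\frac1{16}\Big(\|y_i\|_2^4+\sum_{i'}q_{i'j}\langle y_i,y_{i'}\rangle^2\Big)\le\frac{3\eta^2r}{16r_j}\|y_i\|_2^2 .$$

The $i$-th column of $\mathbb E[Y_j-\hat Y_j]$ equals $q_{ij}\,\mathbb E[(I-T)y_i\mid i\in I_j]$. Also, $\sum_iq_{ij}^2\|y_i\|_2^2=\eta^2r_j$. Hence

$$\|\mathbb E\hat Y_j-\eta P_j\|_F^2\le3\eta^4r/16 .\tag{9}$$

View $\hat Y_j$ as a contraction from $\mathbb R^{I_j}$ to the range of $P_j$. Both spaces have dimension $r_j$. In an SVD of this map, replace each singular value by a random sign with that mean. Summing the resulting isometries over $j$ gives an orthogonal $Q$ to which Lemma 3 applies.

*Averaging.* The errors in (9) have mutually orthogonal ranges. Thus, for each target, $\mathbb EQ=\eta(I+\Delta_G)$ with $\|\Delta_G\|_F\le\alpha\sqrt r/2$. For any population,

$$\eta^{-2}U^{\mathsf T}\bar\theta V=(I+\bar\Delta)(\bar G+\Delta'),$$

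where $\bar G=\mathbb EG$, $\bar\Delta=\mathbb E\Delta_G$ and $\Delta'=\mathbb E[\Delta_G^{\mathsf T}G]$. Here $\|\bar\Delta\|_F\le\alpha\sqrt r/2$ and $\|\Delta'\|_F\le3\alpha\sqrt r/4$. The difference $E$ between this product and $\bar G$ therefore satisfies

$$\|E\|_*\le\Big(\tfrac34\alpha+\tfrac34\alpha+\tfrac38\alpha^2\Big)r\le2\alpha r .$$

For $\alpha=1/16$, fewer than $r/2$ eigenvalues of $\operatorname{sym}(E)$ are below $-1/4$. Since $\operatorname{sym}(\bar G)\succeq I/2$, we conclude that $g(\bar\theta)\ge\eta^2/4=1/(1024n)$. ∎

## Appendix F: Proof of Theorem 5

The construction combines a random cut of the spectrum, as in Connes's rounding argument [18], with polar rounding of Gaussian matrices, as in [19].

*The rule.* The seed contains a uniformly shifted partition of $\mathbb R$ into intervals of length $2\varepsilon$. It also contains an independent standard Gaussian $r\times r$ matrix $\Gamma_j$ for each interval $j$.

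Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $S=GG^{\mathsf T}$. Let $P_j$ be the spectral projection for interval $j$. Let $J_j$ be the coordinate projection onto those $i$ for which $\lambda_i$ lies in that interval. Both have the same rank $r_j$. Set

$$Y=\sum_{j:\,r_j>0}r_j^{-1/2}P_j\Gamma_jJ_j .$$

In an ordered eigenbasis of $S$ on the left, $Y$ is block diagonal with $r_j\times r_j$ blocks of independent $\mathcal N(0,1/r_j)$ entries. Its polar factor $Q$ therefore meets the conditions of Lemma 3 almost surely. The client returns the pair given there.

*Comparing two clients.* Use primes for a second client. Then $\|S-S'\|_F\le3\delta\sqrt r$. Put

$$a_j=\operatorname{tr}(P_jP_j'),\qquad b_j=\operatorname{tr}(J_jJ_j'),\qquad m_j=\sqrt{r_jr_j'}.$$

We have $a_j,b_j\le m_j$ and $\sum_jm_j\le r$. Conditional on the shift,

$$\mathbb E\|Y-Y'\|_F^2=2r-2\sum_{m_j>0}\frac{a_jb_j}{m_j}\le2\Big(r-\sum_ja_j\Big)+2\Big(r-\sum_jb_j\Big),$$

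because $ab/m\ge a+b-m$ when $a,b\le m$.

The shift separates two numbers $\lambda,\lambda'$ with probability at most $|\lambda-\lambda'|/(2\varepsilon)$. Let $h_s$ and $h_t'$ be the two eigenbases. The expectations of the two brackets are at most

$$\frac1{2\varepsilon}\sum_{s,t}\langle h_s,h_t'\rangle^2|\lambda_s-\lambda_t'|\qquad\text{and}\qquad\frac1{2\varepsilon}\sum_i|\lambda_i-\lambda_i'| .$$

Each sum is at most $\sqrt r\|S-S'\|_F$, by Cauchy–Schwarz and, for the second, Hoffman–Wielandt. Hence

$$\mathbb E\|Y-Y'\|_F^2\le6r\delta/\varepsilon .\tag{10}$$

*Passing to polar factors.* Write $|Y|=(Y^{\mathsf T}Y)^{1/2}$. The Araki–Yamagami inequality [20] states that $\big\||Y|-|Y'|\big\|_F\le\sqrt2\|Y-Y'\|_F$. Since

$$(Q-Q')|Y|=Y-Y'+Q'(|Y'|-|Y|),$$

the left side has squared Frobenius norm at most $6\|Y-Y'\|_F^2$. Let $n_x$ count the singular values of $Y$ that are at most $x$. Expanding in an eigenbasis of $|Y|$ gives

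$$\|Q-Q'\|_F^2\le4n_x+6x^{-2}\|Y-Y'\|_F^2 .\tag{11}$$

Szarek [21] proved the following for an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. Its $k$-th smallest singular value is at most $x$ with probability at most $(c_0xm/k)^{k^2}$, where $c_0$ is absolute.

Put $y=c_0xm$. The indices $k\le2y$ contribute at most $2y$ to the expected count. The remaining indices contribute at most $y\sum_{k\ge1}2^{1-k^2}\le2y$. Summing over blocks gives $\mathbb En_x\le4c_0xr$. With $x=(\delta/\varepsilon)^{1/3}$, (10) and (11) yield

$$\mathbb E\|Q-Q'\|_F^2\le(16c_0+36)(\delta/\varepsilon)^{1/3}r .$$

Finally,

$$\mathrm{Cov}=\frac1{K^2}\sum_{k,k'}U(Q_{k'}-Q_k)Q_{k'}^{\mathsf T}G_{k'}V^{\mathsf T}.$$

Convexity and $\|G_{k'}\|_2\le3/2$ prove the theorem with $C=36c_0+81$. ∎
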